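# Asymmetric Divergences and the Convergence of the Belief Propagation Bregman Projections Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Walsh and Regalia identified belief propagation as an instance of a hybrid Bregman projections algorithm on two convex sets $\mathcal P$ and $\mathcal Q$, and stated that the hybrid converges when its divergence is symmetric. We replace symmetry by a bound $\kappa$ on the ratio of the extreme curvatures of the generating function; symmetry is the case $\kappa=1$. For $\kappa<(1+\sqrt5)/2$ and arbitrary closed convex sets, the iterates are bounded and their steps are square summable, with dimension-free constants. They converge if $\mathcal P$ is also a polyhedron. For affine $\mathcal P$, convergence is geometric whenever $\kappa<2$, and the constant 2 is optimal. Some restriction on the sets is needed for a limit to exist, because the earlier statement is false in full generality: with a symmetric divergence the iterates converge whenever $\dim\mathcal P\le3$, but can circle forever when $\dim\mathcal P=4$.**

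***Index Terms*—belief propagation; Bregman projections; Dykstra's algorithm; expectation propagation; Lyapunov functions**

## I. Introduction

Iterative decoding has long been studied through information projections [2], [3]. Walsh and Regalia [1] gave this viewpoint an exact form. They showed that belief propagation projects repeatedly onto two fixed sets, with the extraction of extrinsic information playing the role of the correction terms in Dykstra's algorithm. The resulting *belief propagation Bregman projections algorithm* makes sense for general divergences and convex sets $\mathcal P,\mathcal Q$. Their convergence theorem [1, Thm. 2] asserts that it always converges when the divergence is symmetric, and they attribute the failures of belief propagation to asymmetry.

Only quadratic functions generate smooth symmetric divergences, so that theorem covers no non-Euclidean geometry. The theories of Dykstra's algorithm with Bregman projections [4] and of alternating Bregman projections [5], [6] allow asymmetry, but the hybrid is neither of these algorithms. Other results change the message updates [7], [8], assume weak interactions in a graphical model [9], or use a Gaussian approximating family with frozen variances [10]. Recent work on the hybrid itself [11] uses it only as a representation. We know of no convergence theorem for it with general sets and an asymmetric divergence.

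Our main result, in §III, shows that a fixed amount of asymmetry is harmless in every dimension. Suppose the curvature of the generating function varies by a factor $\kappa$ less than the golden ratio. Then, for all closed convex sets, the iterates are bounded and the gaps between successive projections are square summable. If $\mathcal P$ is a polyhedron, the iterates converge. In §IV we take $\mathcal P$ affine, as it is in belief propagation, and find the exact threshold: convergence is geometric for $\kappa<2$ and can fail at $\kappa=2$.

We also correct the symmetric case. The proof of [1, Thm. 2] establishes square summability for $\kappa=1$, and then infers that a sequence converges because its successive differences vanish. In §V we show that the asserted limit need not exist, and that the smallest dimension of $\mathcal P$ for which this happens is four. Section VI gives an application to expectation propagation, and §VII concludes.

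These results concern the general projections algorithm. The negative entropy on the whole simplex has unbounded curvature ratio, and we make no claim of global convergence for loopy belief propagation on discrete variables.

## II. Background

### A. Conditioned Bregman Divergences

For a differentiable function $h$, let $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. We say that $h$, defined on a whole Euclidean space, has *class* $[m,M]$ if
$$\tfrac m2|x-y|^2\le D_h(x,y)\le \tfrac M2|x-y|^2\quad\text{for all }x,y.$$
If $m>0$, the conjugate $h^*$ has class $[1/M,1/m]$. If $h$ has class $[0,M]$ and $g=\nabla h(x)-\nabla h(y)$, then [12, Thm. 2.1.5]
$$|g|^2\le 2M\,D_h(x,y),\qquad |g|^2\le M\langle g,x-y\rangle. \tag{1}$$
Applying the second inequality to $h-\frac m2|\cdot|^2$ gives the *ball property*: for $h$ of class $[m,M]$, the increment $\nabla h(x+d)-\nabla h(x)$ lies in the ball whose diameter is the segment from $md$ to $Md$. In particular, two such increments with the same $d$ differ by at most $(M-m)|d|$.

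Call a closed convex function $f$ *$\kappa$-conditioned* if, after a linear change of coordinates, $\varphi=f^*$ has class $[1,\kappa]$ on $\mathbb R^N$. We work in those coordinates and write $\delta=\kappa-1$.

**Example 1** (Symmetric divergences)**:** The twice differentiable symmetric Bregman divergences are the squared Mahalanobis distances [1, Lemma 1]. They are exactly the case $\kappa=1$.

**Example 2** (Relative entropy in an exponential family)**:** Let $\varphi(\theta)=\log\int e^{\langle\theta,s\rangle-U(s)}ds$, where $\kappa^{-1}I\preceq\nabla^2U\preceq I$. The Hessian of $\varphi$ is a covariance matrix. It is at least $I$ by the Cramér–Rao inequality and at most $\kappa I$ by the Brascamp–Lieb inequality [13]. Thus $f$ is $\kappa$-conditioned. Here $D_f$ is the relative entropy within the family, and it is asymmetric unless the family is Gaussian.

### B. Bregman Projections

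Let $\mathcal P$ and $\mathcal Q$ be nonempty closed convex sets, in the dual and primal coordinates respectively. Define
$$\Gamma(q)=\arg\min_{\xi\in\mathcal P}\{\varphi(\xi)-\langle q,\xi\rangle\},\qquad \psi(\lambda)=\max_{r\in\mathcal Q}\{\langle\lambda,r\rangle-f(r)\}.$$
The right projection $\overrightarrow\pi(q)$, which minimizes $D_f(q,\cdot)$ over $\nabla\varphi(\mathcal P)$, is $\nabla\varphi(\Gamma(q))$. The left projection $\overleftarrow\pi(q)$, which minimizes $D_f(\cdot,q)$ over $\mathcal Q$, is $\nabla\psi(\nabla f(q))$. Since $f$ is $1/\kappa$-strongly convex, $\psi$ has class $[0,\kappa]$.

If $\xi=\Gamma(q)$, then $g=q-\nabla\varphi(\xi)$ is an outward normal to $\mathcal P$ at $\xi$. For every $y\in\mathcal P$ we therefore have
$$\langle q,y-\xi\rangle\le\varphi(y)-\varphi(\xi)-\tfrac12|y-\xi|^2-\langle g,\xi-y\rangle,\qquad \langle g,\xi-y\rangle\ge0. \tag{2}$$
Adding two instances of (2) gives $|\Gamma q-\Gamma q'|^2\le\langle q-q',\Gamma q-\Gamma q'\rangle$. In particular, $\Gamma$ is 1-Lipschitz.

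### C. The Hybrid Algorithm

Starting from $z_{-1}$ and $\sigma_{-1}=\tau_{-1}=0$, the algorithm of [1, Thm. 1] is
$$\begin{aligned}
k_n&=\overrightarrow\pi\big(\nabla f^*(\nabla f(z_{n-1})+\sigma_{n-1})\big),\\
\sigma_n&=\nabla f(z_{n-1})+\sigma_{n-1}-\nabla f(k_n),\\
r_n&=\overleftarrow\pi\big(\nabla f^*(\nabla f(k_n)+\tau_{n-1})\big),\\
z_n&=\overrightarrow\pi(r_n),\\
\tau_n&=\nabla f(k_n)+\tau_{n-1}-\nabla f(z_n).
\end{aligned}\tag{3}$$
Put $a=\nabla f(z_{-1})$, $\xi_n=\nabla f(k_n)$, $\zeta_n=\nabla f(z_n)$, $\theta_n=\zeta_{n-1}+\sigma_{n-1}$ and $\lambda_n=\xi_n+\tau_{n-1}$. The updates of $\sigma_n$ and $\tau_n$ give
$$u_n:=\zeta_n-\xi_n=\theta_{n+1}-\theta_n,\qquad v_n:=\xi_{n+1}-\zeta_n=\lambda_{n+1}-\lambda_n .$$
Since $\theta_0=a$ and $\lambda_0=\xi_0$, the algorithm is equivalent to
$$\begin{gathered}
q_n=\nabla\varphi(\theta_n),\qquad \xi_n=\Gamma(q_n),\qquad \lambda_n=a+\xi_n-\theta_n,\\
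r_n=\nabla\psi(\lambda_n),\qquad \zeta_n=\Gamma(r_n),\qquad \theta_{n+1}=\theta_n+\zeta_n-\xi_n .
\end{gathered}\tag{4}$$
Every quantity in (4) is a Lipschitz function of $\theta_n$. The fixed points are the values of $\theta$ at which $\xi=\zeta$.

## III. The Hybrid Algorithm with an Asymmetric Divergence

**Theorem 1:** Let $f$ be $\kappa$-conditioned with $\kappa<(1+\sqrt5)/2$. Let $\mathcal P,\mathcal Q$ be any nonempty closed convex sets and $z_{-1}$ any initialization. Put
$$\eta=1+\kappa-\kappa^2>0,\qquad \rho=\operatorname{dist}(a,\mathcal P)+\operatorname{dist}(z_{-1},\mathcal Q).$$
There is an absolute constant $C$ for which the following hold.

(a) The points $\theta_n,\xi_n,\lambda_n,\zeta_n$ stay within $C\rho/\eta$ of $a$, the points $r_n$ stay within $C\rho/\eta$ of $z_{-1}$, and
$$\sum_{n\ge0}|k_{n+1}-z_n|^2\le\frac{C\rho^2}{\eta},\qquad \sum_{n\ge0}|z_n-k_n|^2\le\frac{C\rho^2}{\eta^2}. \tag{5}$$

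(b) Every cluster point of $(\theta_n)$ is a fixed point of (4).

(c) If $\mathcal P$ is a polyhedron, all the sequences in (3) converge, and $k_n$ and $z_n$ have the same limit.

The argument in [1] rests on the decrease of $|\sigma_n|$, which uses the translation invariance of a symmetric divergence. We work instead with
$$E_n=\varphi(\theta_n)+\psi(\lambda_n)-\varphi(\xi_n),\qquad V_n=E_n+\tfrac\kappa2|u_n|^2. \tag{6}$$
Up to sign, $E_n$ is the analogue for (3) of the Bethe and expectation consistent energies [14], [15]. It need not be monotone, but adding the squared residual makes it so.

*Proof:* Replacing $\varphi$ by $D_\varphi(a+\cdot,a)$, $\mathcal P$ by $\mathcal P-a$, and $\mathcal Q$ by $\mathcal Q-z_{-1}$ merely translates the iterates. We may thus assume $a=z_{-1}=0$ and $\varphi(0)=0$. Note that $\eta=1-\kappa\delta\le1$.

*Step 1: descent.* Let $\gamma_{n+1}=\langle q_{n+1}-k_{n+1},\xi_{n+1}-\zeta_n\rangle$, which is nonnegative by (2). We claim that
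$$V_{n+1}\le V_n-\tfrac\eta2|u_n|^2-\tfrac1{50}|v_n|^2-\gamma_{n+1}. \tag{7}$$
Drop the index $n$ and mark the index $n+1$ by a prime. Set
$$d=\xi'-\xi=u+v,\qquad e=\zeta'-\zeta=v+u'.$$

Estimating $\varphi$ from both sides at the auxiliary point $\theta+d=\theta'+v$ gives
$$\varphi(\theta')+\langle q',v\rangle+\tfrac12|v|^2\le\varphi(\theta)+\langle q,d\rangle+\tfrac\kappa2|d|^2 .$$
By (2),
$$\langle q,d\rangle\le\varphi(\xi')-\varphi(\xi)-\tfrac12|d|^2,\qquad -\langle q',v\rangle\le\varphi(\zeta)-\varphi(\xi')-\tfrac12|v|^2-\gamma'.$$
Hence
$$\varphi(\theta')-\varphi(\theta)\le\varphi(\zeta)-\varphi(\xi)+\tfrac\delta2|d|^2-|v|^2-\gamma'. \tag{8}$$

Estimating $\psi$ in the same way at $\lambda+e=\lambda'+u'$ gives
$$\psi(\lambda')+\langle r',u'\rangle\le\psi(\lambda)+\langle r,e\rangle+\tfrac\kappa2|e|^2 .$$
Again by (2),
$$\langle r,e\rangle\le\varphi(\zeta')-\varphi(\zeta)-\tfrac12|e|^2,\qquad -\langle r',u'\rangle\le\varphi(\xi')-\varphi(\zeta')-\tfrac12|u'|^2,$$
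so that
$$\psi(\lambda')-\psi(\lambda)\le\varphi(\xi')-\varphi(\zeta)+\tfrac\delta2|e|^2-\tfrac12|u'|^2. \tag{9}$$
Adding (8) and (9) yields
$$V'-V\le\tfrac12\big(\delta|d|^2-\kappa|u|^2\big)+\tfrac\delta2\big(|e|^2+|u'|^2\big)-|v|^2-\gamma'.$$

Since $|d|\le|q'-q|\le\kappa|u|$, the first term is at most $-\frac{\kappa\eta}2|u|^2$. For the second, the ball property of $\psi$ gives
$$|e|^2\le\langle r'-r,e\rangle\le\tfrac\kappa2\big(\langle v,e\rangle+|v||e|\big).$$
As $u'=e-v$, it follows that
$$|e|^2+|u'|^2\le|v|^2+2|v||e|-\Big(\frac4\kappa-2\Big)|e|^2\le\frac{4-\kappa}{4-2\kappa}|v|^2 .$$
The coefficient $\delta(4-\kappa)/(8-4\kappa)$ increases on $[1,2)$ and is less than $0.98$ at $\kappa=1.62$. This proves (7).

*Step 2: a lower bound.* Let $r^\circ=\nabla\psi(0)$ and $p=\Gamma(r^\circ)$. We claim that
$$V_n\ge\psi(0)+\langle r^\circ-\nabla\varphi(p),\lambda_n\rangle+\tfrac\eta2|\lambda_n|^2. \tag{10}$$
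Since $p-\lambda=\theta+(p-\xi)$, the curvature bounds and (2) give
$$\varphi(p)-\langle\nabla\varphi(p),\lambda\rangle+\tfrac12|\lambda|^2\le\varphi(p-\lambda)\le\varphi(\theta)+\varphi(p)-\varphi(\xi)+\tfrac\delta2|p-\xi|^2 .$$
Put $y=\zeta-p$, so that $\xi-p=y-u$ and $|y|\le|r-r^\circ|\le\kappa|\lambda|$. By (1),
$$\psi(\lambda)\ge\psi(0)+\langle r^\circ,\lambda\rangle+\frac{|y|^2}{2\kappa}.$$
Thus $V$ exceeds the first two terms on the right of (10) by at least half of
$$|\lambda|^2+\frac{|y|^2}\kappa+\kappa|u|^2-\delta|y-u|^2=|\lambda|^2+\Big(\frac1\kappa-\kappa\delta\Big)|y|^2+|u+\delta y|^2 .$$
Because $\kappa\delta<1$, this is at least $|\lambda|^2-(\delta/\kappa)|y|^2\ge\eta|\lambda|^2$, which proves (10).

*Step 3: parts (a) and (b).* All implied constants in this step are absolute. The points $\Gamma(0)$ and $r^\circ$ minimize $\varphi$ on $\mathcal P$ and $f$ on $\mathcal Q$, so both have norm at most $\sqrt\kappa\,\rho$. By the Lipschitz bounds, $p$, $\lambda_0=\xi_0$ and $u_0$ are $O(\rho)$, and $V_0-\psi(0)=O(\rho^2)$.

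Now $V_n\le V_0$ and (10) give $|\lambda_n|=O(\rho/\eta)$ and $V_0-V_n=O(\rho^2/\eta)$. Summing (7), we obtain
$$\sum_n\big(\eta|u_n|^2+|v_n|^2+\gamma_{n+1}\big)=O(\rho^2/\eta).$$
This implies (5), since $\nabla\varphi$ is $\kappa$-Lipschitz. The bounds on $r_n$, $\zeta_n$, $\xi_n=\zeta_n-u_n$ and $\theta_n=\xi_n-\lambda_n$ follow in turn. Part (b) follows from $u_n\to0$ and continuity.

*Step 4: part (c).* Write $\xi(\theta)=\Gamma(\nabla\varphi(\theta))$ and $g(\theta)=\nabla\varphi(\theta)-\nabla\varphi(\xi(\theta))$. Let $F(\theta)$ be the face of $\mathcal P$ on which $\langle g(\theta),\cdot\rangle$ is maximal; it contains $\xi(\theta)$. Among the cluster points of $(\theta_n)$, choose $\theta^*$ with $F=F(\theta^*)$ minimal under inclusion. Let $L$ be the linear space parallel to the affine hull of $F$.

We first show that there are a ball $U$ about $\theta^*$ and $c>0$ such that
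$$\langle g(\theta),\xi(\theta)-y\rangle\ge c\operatorname{dist}(y,F)\qquad(\theta\in U,\ y\in\mathcal P). \tag{11}$$
Write $\mathcal P=\operatorname{conv}\{p_i\}+\operatorname{cone}\{d_j\}$ with finitely many generators. In a representation of $y$, replace each $p_i\notin F$ by $\xi(\theta^*)$ and delete each $d_j$ with $\langle g(\theta^*),d_j\rangle<0$. This produces a point $\bar y\in F$. The difference $\bar y-y$ is a nonnegative combination of vectors from a fixed finite list, each having positive inner product with $g(\theta^*)$. By continuity, $\langle g(\theta),\bar y-y\rangle\ge c|\bar y-y|$ for $\theta$ near $\theta^*$. Adding $\langle g(\theta),\xi(\theta)-\bar y\rangle\ge0$ gives (11).

By (11), $F(\theta)\subseteq F$ for $\theta\in U$. At cluster points in $U$, minimality forces $F(\theta)=F$, and hence $g(\theta)\perp L$. Moreover, if $\theta_n,\theta_{n+1}\in U$, then $\xi_n\in F$ and
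$$\operatorname{dist}(\theta_{n+1}-\theta_n,L)\le\operatorname{dist}(\zeta_n,F)\le\gamma_{n+1}/c .$$

Suppose that $\theta_n$ does not converge to $\theta^*$. For some $\epsilon>0$ smaller than the radius of $U$, there are then arbitrarily late excursions that begin arbitrarily close to $\theta^*$ and end on first reaching distance at least $\epsilon$ from it. Since $u_n\to0$, late excursions stay in $U$. Since $\sum\gamma_n<\infty$, their endpoints accumulate at a cluster point $\tilde\theta\in U$ with
$$|\tilde\theta-\theta^*|=\epsilon,\qquad \tilde\theta-\theta^*\in L .$$

Let $\Delta$ denote the value at $\tilde\theta$ minus the value at $\theta^*$. Then $\Delta\lambda=\Delta\xi-\Delta\theta\in L$ and $\Delta g\perp L$. With $\hat\theta=\theta^*+\Delta\xi=\tilde\theta+\Delta\lambda$, write
$$\Delta g=\big[\nabla\varphi(\tilde\theta)-\nabla\varphi(\hat\theta)\big]+\big[\nabla\varphi(\hat\theta)-\nabla\varphi(\theta^*)-\Delta\nabla\varphi(\xi)\big].$$
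The second bracket is a difference of two gradient increments over the displacement $\Delta\xi$, so its norm is at most $\delta|\Delta\xi|$. Strong convexity, applied to the first bracket, now gives
$$0=\langle\Delta g,\Delta\lambda\rangle\le-|\Delta\lambda|^2+\delta|\Delta\xi||\Delta\lambda| .$$
Both points are fixed points, so $|\Delta\xi|=|\Delta\zeta|\le\kappa|\Delta\lambda|$. As $\kappa\delta<1$, we get $\Delta\lambda=\Delta\xi=0$, and so $\Delta\theta=0$. This contradicts $|\Delta\theta|=\epsilon$. Thus $\theta_n\to\theta^*$, and (c) follows. ■

The bound on the iterates also gives a local result without any global conditioning. It applies, for example, to the relative entropy on a finite alphabet at a strictly positive initialization.

**Corollary 1:** Let $f$ be of Legendre type, with $f^*$ twice continuously differentiable near $a=\nabla f(z_{-1})$ and $\nabla^2f^*(a)\succ0$. There is $\rho_0>0$, depending only on $f$ and $a$, with the following property. For all nonempty closed convex $\mathcal P,\mathcal Q$ with $\rho<\rho_0$, the iterates (3) are well defined and bounded, the sums in (5) are finite, and parts (b) and (c) of Theorem 1 hold.

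*Proof:* Normalize so that $a=0$ and $\varphi=\frac12|\cdot|^2+h$, where $h$ and its first two derivatives vanish at $0$. Let $\chi$ be a smooth compactly supported cutoff equal to one near $0$. The Hessian of $\tilde\varphi=\frac12|\cdot|^2+\chi(\cdot/\epsilon)h$ tends uniformly to $I$ as $\epsilon\to0$. Fix $\epsilon$ so that $\tilde f=\tilde\varphi^*$ is $\frac32$-conditioned.

For small $\rho$, Theorem 1(a) keeps the iterates for $\tilde f$ in neighborhoods where $\nabla\tilde\varphi=\nabla\varphi$ and $\nabla\tilde f=\nabla f$. They therefore satisfy the first-order conditions that characterize the projections for $f$, and are the iterates for $f$. ■

## IV. The Exact Threshold When $\mathcal P$ Is Affine

In belief propagation, $\mathcal P$ consists of the log coordinates of the product distributions and is a linear subspace. For sets of this shape we can determine exactly how much variation in curvature is tolerable.

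**Theorem 2:** Let $\mathcal P$ be an affine subspace and $\mathcal Q$ any nonempty closed convex set.

(a) If $f$ is $\kappa$-conditioned with $\kappa<2$, then from every initialization all the sequences in (3) converge, and $k_n$ and $z_n$ have the same limit. The errors are $O(\beta^{n/2})$, where
$$\beta=1-\frac{(2-\kappa)^2}{1+\delta-\delta^2}\in[0,1).$$

(b) There are a 2-conditioned $f$ on $\mathbb R^2$, lines $\mathcal P$ and $\mathcal Q$, and an initialization for which $k_n$ has period two and $|k_n-z_{n-1}|=2$ for all $n\ge1$.

Part (a) rests on the following proposition, which also identifies the limit.

**Prop. 1:** On a Euclidean space, let $A$ and $G$ have class $[1,\kappa]$ and let $B$ have class $[0,\kappa]$, with $\kappa<2$. From any $x_0$, define $y_n$ and $x_{n+1}$ by
$$\nabla G(x_n+y_n)=\nabla A(x_n),\qquad \nabla G(x_{n+1}+y_n)=\nabla B(y_n). \tag{12}$$
Then
$$|x_{n+1}-x_n|^2\le\frac{5\beta^n}{2-\kappa}\,|x_1-x_0|^2, \tag{13}$$
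and $\nabla A(x_n)$ and $\nabla B(y_n)$ converge to the unique minimizer of $J=A^*+B^*-G^*$.

The proof is in Appendix A. Its Lyapunov function contains the energy $E_n$ with the sign opposite to that in (6).

*Proof of Theorem 2:* For (a), write $\mathcal P=p+L$ with $L$ linear. On $L$, set
$$A(x)=\varphi(a+x),\qquad G(x)=\varphi(p+x),\qquad B(y)=\psi(p+y).$$
By (4), the vectors $x_n=\theta_n-a$ and $y_n=\lambda_n-p$ lie in $L$, with $\xi_n=p+x_n+y_n$ and $\zeta_n=p+x_{n+1}+y_n$. The optimality conditions for $\xi_n=\Gamma(q_n)$ and $\zeta_n=\Gamma(r_n)$ are exactly (12). Hence (13) gives convergence of $\theta_n$ at the stated rate. The other sequences are Lipschitz functions of $\theta_n$, and $u_n\to0$.

For (b), let $K=\{(s,t):t\ge|s|\}$ and
$$\varphi(\theta)=\tfrac12|\theta|^2+\tfrac12\operatorname{dist}(\theta,K)^2 .$$
This function has class $[1,2]$. Its gradient is $\theta$ on $K$ and $2\theta$ on $-K$. Take $\mathcal P=\mathbb R\times\{3\}$, $\mathcal Q=\{0\}\times\mathbb R$ and $a=(1,-2)$. The point $\Gamma(q)$ is the point of $\mathcal P$ at which $\nabla\varphi$ has the same first coordinate as $q$. Induction in (4) gives
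$$\theta_n=((-1)^n,-2),\qquad k_n=\xi_n=(2(-1)^n,3),\qquad z_n=\zeta_n=(0,3). \quad ■$$

## V. Existence of Limits for a Symmetric Divergence

The hypothesis on $\mathcal P$ in Theorem 1(c) cannot simply be deleted, even when $\kappa=1$.

**Theorem 3:** Let $f$ induce a twice differentiable symmetric Bregman divergence on $\mathbb R^N$, and let $\mathcal P,\mathcal Q$ be nonempty closed convex sets.

(a) Suppose that $\dim\mathcal P\le3$, or that every relative boundary point of $\mathcal P$ has a unique supporting hyperplane within the affine hull of $\mathcal P$. Then $k_n$ and $z_n$ converge to a common limit from every initialization.

(b) For $f=\frac12|\cdot|^2$ on $\mathbb R^5$, there are compact convex semialgebraic sets $\mathcal P,\mathcal Q$ with $\dim\mathcal P=4$, and an initialization, for which neither $k_n$ nor $z_n$ converges.

Part (b) contradicts [1, Thm. 2] as stated. The example is built in Appendix B. Its iterates rotate through angles that are square summable but not summable. For ordinary alternating projections, a continuum of cluster points is known to occur with nonconvex sets [16]; here both sets are convex.

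*Proof of (a):* We may take $\varphi=\frac12|\cdot|^2$ and $0\in\mathcal P$, so that $\Gamma$ is the orthogonal projection onto $\mathcal P$. Let $S$ be the span of $\mathcal P$, let $\Pi$ be the orthogonal projection onto $S$, and put $\bar a=\Pi a$. For $s\in S$ define the 1-Lipschitz maps
$$r(s)=\Pi\nabla\psi(\bar a-s),\qquad z(s)=\Gamma(r(s)),\qquad w(s)=r(s)-z(s).$$
By (4), $\lambda_n\in S$. The vector $s_n=\bar a-\lambda_n=\Pi\sigma_n$ is normal to $\mathcal P$ at $\xi_n$, and $\zeta_n=z(s_n)$. By Theorem 1, $(s_n)$ is bounded and its steps vanish, so its cluster set $\Omega$ is compact and connected. It suffices to prove that $z$ is constant on $\Omega$.

For $s\in\Omega$, both $s$ and $w(s)$ are normal to $\mathcal P$ at $z(s)$. Since $s_n=s_{n+1}+v_n$ and $\langle s_{n+1},v_n\rangle\ge0$, the norm $|s_n|$ is nonincreasing, as observed in [1]. Thus $|s|$ is constant on $\Omega$. We may assume this constant is positive, since otherwise $\Omega=\{0\}$. Also, $E_n$ converges, by (7), (10) and $u_n\to0$. Expanding (6) then shows that
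$$\Phi(s)=\langle s,z(s)\rangle+\psi(\bar a-s)$$
is constant on $\Omega$.

For $s,s'\in\Omega$, let $\Delta$ denote the value at $s'$ minus the value at $s$. By (1) and the properties of projections,
$$\langle\Delta s,\Delta r\rangle\le-|\Delta r|^2,\qquad \langle\Delta z,\Delta r\rangle\ge|\Delta z|^2,\qquad \langle\Delta s,\Delta z\rangle\ge0. \tag{14}$$

Let $\Omega_0$ be the closed subset of $\Omega$ on which $w(s)$ is a nonnegative multiple of $s$. If $w(s)=ts$ and $w(s')=t's'$ with $t,t'\ge0$, then
$$\langle\Delta s,\Delta w\rangle=(t+t')\big(|s|^2-\langle s,s'\rangle\big)\ge0 .$$
Since $\Delta r=\Delta z+\Delta w$, (14) forces $\Delta r=0$. So $z$ is constant on $\Omega_0$. If supporting hyperplanes are unique, then $\Omega=\Omega_0$ and the proof is complete.

Now let $\dim S\le3$. For $s,s'\in\Omega$ and $w=w(s)$, we claim that
$$|\langle s,\Delta s\rangle|,\ \ |\langle s,\Delta z\rangle|,\ \ |\langle w,\Delta z\rangle|,\ \ |\langle w,\Delta s\rangle|\ \le\ 2|\Delta s|^2. \tag{15}$$
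The first bound follows from $|s|=|s'|$. The second follows from $\langle s,\Delta z\rangle\le0\le\langle s',\Delta z\rangle$, because these two numbers differ by at most $|\Delta s|^2$. The third is proved in the same way. Finally, $\Delta\Phi=0$ reads
$$\langle w,\Delta s\rangle=\langle s',\Delta z\rangle+D_\psi(\bar a-s',\bar a-s),$$
which gives the fourth.

Fix a nonisolated point $s^\circ\in\Omega\setminus\Omega_0$. Since $\mathcal P$ has interior in $S$, its normal cones in $S$ contain no line. Hence $s^\circ$ and $w(s^\circ)$ are linearly independent, and their orthogonal complement in $S$ has dimension at most one.

Let distinct points $s,s'\in\Omega$ tend to $s^\circ$, and let $(e,\dot z,\dot r)$ be any subsequential limit of $(\Delta s,\Delta z,\Delta r)/|\Delta s|$. By (15), the unit vector $e$ spans that orthogonal complement, and $\dot z=te$ for some $t$. By (14), $t\ge0$ and $t^2\le t\langle e,\dot r\rangle\le0$. Thus $\dot z=0$.

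Two conclusions follow. Near $s^\circ$, the map $s\mapsto\langle e,s\rangle$ is bi-Lipschitz on $\Omega$. Also, $\Delta z=o(|\Delta s|)$ at every nonisolated point of $\Omega\setminus\Omega_0$. Each coordinate of $z$ is therefore, locally on $\Omega\setminus\Omega_0$, a function on a subset of $\mathbb R$ with zero derivative at every nonisolated point. Such a function has an image of Lebesgue measure zero.

Countably many of these neighborhoods and isolated points cover $\Omega\setminus\Omega_0$, and $z(\Omega_0)$ has at most one point. Each coordinate of $z$ thus maps the connected set $\Omega$ onto an interval of measure zero, which is a single point. ■

## VI. An Application to Expectation Propagation

Proposition 1 does not require $A$, $B$ and $G$ to come from a single generating function. Consider a density proportional to $p_0t_1t_2$ on $\mathbb R^N$, approximated within the family $p_0(s)e^{\langle\theta,s\rangle}$. Expectation propagation [17] replaces $t_1$ by $e^{\langle y,s\rangle}$ and $t_2$ by $e^{\langle x,s\rangle}$, and updates $y$ and $x$ alternately by matching means.

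**Corollary 2:** Suppose that $p_0=e^{-U_0}$ and $p_0t_1=e^{-U_1}$, with $\kappa^{-1}I\preceq\nabla^2U_i\preceq I$ for $i=0,1$ and some $\kappa<2$. Let $t_2$ be any log-concave function that is positive on a set of positive measure. Then these undamped updates converge geometrically, from every initialization, to their unique fixed point.

*Proof:* Let $G$, $A$ and $B$ be the log partition functions of $p_0$, $p_0t_1$ and $p_0t_2$. The updates are (12). By Example 2, $G$ and $A$ have class $[1,\kappa]$. Every exponential tilt of $p_0t_2$ is a log-concave function times a Gaussian density of covariance $\kappa I$, and so has covariance at most $\kappa I$ [13]. Hence $B$ has class $[0,\kappa]$ and Prop. 1 applies. At any fixed point, $\nabla A(x)=\nabla G(x+y)$ is the minimizer of $J$, which determines $x$ and $y$. ■

The factor $t_2$ may be the indicator of a convex body. This complements [10, Thm. 4], which treats smooth strongly convex penalties with a quadratic $G$.

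## VII. Conclusions and Open Questions

The belief propagation Bregman projections algorithm does not need a symmetric divergence. With curvature ratio below the golden ratio, its steps are square summable for all closed convex sets, and it converges whenever $\mathcal P$ is a polyhedron. With $\mathcal P$ affine, the exact threshold is 2. Symmetry alone, on the other hand, does not guarantee a limit once $\mathcal P$ has dimension four.

We do not claim that the golden ratio is optimal. Theorems 1 and 2 place the threshold for square summability over arbitrary convex sets between $(1+\sqrt5)/2$ and $2$, and its value remains open. It is also open whether the example of Theorem 3(b) can be realized with both sets in $\mathbb R^4$.

## Appendix A: Proof of Proposition 1

Put $\mu_n=\nabla A(x_n)$, $\nu_n=\nabla B(y_n)$, $Y_n=\nu_n-\mu_n$ and
$$E_n=A(x_n)+B(y_n)-G(x_n+y_n).$$
The functions $A^*$ and $B^*$ are $1/\kappa$-strongly convex, and $G^*$ has class $[1/\kappa,1]$. So $J$ is closed and $(2-\kappa)/\kappa$-strongly convex. Let $J_*$ be its minimum, and define
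$$W_n=|Y_n|^2-2(E_n+J_*).$$
As before, we drop the index $n$, use primes for $n+1$, and write $u=x'-x$ and $v=y'-y$.

### A. Decrease of $W$

Define $\alpha,b,c,w$ by
$$\mu'-\mu=u+\alpha,\qquad \nu-\mu=u+b,\qquad \mu'-\nu=v+c,\qquad \nu'-\nu=w .$$
Then $v+c=\alpha-b$ and $Y'=w-(v+c)$. The vector $\alpha$ is a gradient increment of $A-\frac12|\cdot|^2$ over the displacement $u$. By (12), $b$ and $c$ are gradient increments of $G-\frac12|\cdot|^2$ over $u$ and $v$. Both of these functions have class $[0,\delta]$, and hence class $[0,1]$, while $B$ has class $[0,2]$.

By (12), the linear terms in $E'-E$ cancel, leaving
$$E'-E=D_A(x',x)+D_B(y',y)-D_G(x'+y,x+y)-D_G(x'+y',x'+y).$$
We bound the first two terms from below by (1). For the last two, we use $D_G(s,t)=\langle\nabla G(s)-\nabla G(t),s-t\rangle-D_G(t,s)$ and then (1). This gives
$$\begin{aligned}
2(E'-E)&\ge|u|^2+|\alpha|^2+\tfrac12|w|^2-\big(|u|^2+2\langle b,u\rangle-|b|^2\big)-\big(|v|^2+2\langle c,v\rangle-|c|^2\big)\\
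&=2\langle\alpha-u,b\rangle+2|c|^2+\tfrac12|w|^2 ,
\end{aligned}$$
where the equality uses $v+c=\alpha-b$. Since $|w|^2\le2\langle w,v\rangle$, we also have
$$|Y'|^2\le|\alpha-b|^2-2\langle w,c\rangle\le|\alpha-b|^2+2|c|^2+\tfrac12|w|^2 .$$
Combining the two estimates with $Y=u+b$ yields
$$W-W'\ge|u|^2-|\alpha|^2+4\langle\alpha,b\rangle .$$
The ball property gives $4\langle\alpha,b\rangle\ge2\delta\langle\alpha,u\rangle-2\delta|\alpha||u|$, and (1) gives $\delta\langle\alpha,u\rangle\ge|\alpha|^2$. Using $|Y|\le\kappa|u|$ in the last step, we conclude that
$$W-W'\ge|u|^2+|\alpha|^2-2\delta|\alpha||u|\ge(1-\delta^2)|u|^2\ge\frac{1-\delta^2}{\kappa^2}|Y|^2. \tag{16}$$

### B. Comparison of $W$ with the Residual

We have $x=\nabla A^*(\mu)$, $x+y=\nabla G^*(\mu)$ and $y\in\partial B^*(\nu)$. The corresponding Fenchel equalities give
$$E+J(\nu)=D_{A^*}(\nu,\mu)-D_{G^*}(\nu,\mu).$$
Both $A^*$ and $G^*$ have class $[1/\kappa,1]$, so $2|E+J(\nu)|\le(\delta/\kappa)|Y|^2$.

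Next, $J$ has at $\nu$ the subgradient
$$\nabla A^*(\nu)+y-\nabla G^*(\nu)=[\nabla A^*(\nu)-\nabla A^*(\mu)]-[\nabla G^*(\nu)-\nabla G^*(\mu)].$$
Its norm is at most $(\delta/\kappa)|Y|$ by the ball property. Strong convexity of $J$ then gives
$$0\le2(J(\nu)-J_*)\le\frac{\delta^2}{\kappa(2-\kappa)}|Y|^2 .$$
Since $W=|Y|^2-2(E+J(\nu))+2(J(\nu)-J_*)$, we obtain
$$\frac{|Y|^2}{\kappa}+2(J(\nu)-J_*)\le W\le\frac{1+\delta-\delta^2}{1-\delta^2}|Y|^2. \tag{17}$$

Together, (16) and (17) give $W'\le\beta W$. Because $|u_n|\le|Y_n|\le\kappa|u_n|$, it follows that
$$|u_n|^2\le\kappa\beta^nW_0\le\frac{\kappa^2(1+\delta-\delta^2)}{2-\kappa}\,\beta^n|u_0|^2,$$
which implies (13). Finally, (17) gives $J(\nu_n)\to J_*$ and $Y_n\to0$. Hence $\nu_n$ and $\mu_n$ converge to the minimizer of $J$. ■

## Appendix B: Proof of Theorem 3(b)

Identify $\mathbb R^5$ with $\mathbb C^2\times\mathbb R$, with the real inner product. Let
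$$\mathcal P=\{(x_1,x_2,0):|x_1|\le1,\ |x_2-x_1|\le1\}.$$
All projections are orthogonal. By (4), $r_n$ is the projection of $a-\sigma_n$ onto $\mathcal Q$, and $k_{n+1}=\Gamma(z_n+\sigma_n)$.

### A. Construction of $\mathcal Q$

On the annulus of points $y=(1+\epsilon)e^{i\vartheta}$ with $0\le\epsilon\le\frac14$, define
$$c(y)=e^{i\vartheta}(1-4\epsilon^2+i\epsilon),\qquad d(y)=\frac{c+y}{|c+y|},\qquad r(y)=(-y,\ 2c+y+d).$$
These maps are smooth and semialgebraic, and $|c|^2=1-7\epsilon^2+16\epsilon^4\le1$. Thus $(c,c+d,0)\in\mathcal P$. The difference $r-(c,c+d)=|c+y|(-d,d)$ is an outward normal to the second constraint there. Consequently,
$$\Gamma(r(y),t)=(c,c+d,0)\qquad\text{for all }t\in\mathbb R. \tag{18}$$

Let $\ell\ge1$ be a Lipschitz constant of $r$ on the annulus. Set
$$R=\ell^2+1,\qquad \sigma(y)=(Ry,0,0),\qquad y_0=\tfrac54,\qquad a=(1,1,0)+\sigma(y_0).$$
Choose $C_0$ so large that
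$$t(y)=\big(C_0+R|y|^2+2\langle a,(r(y),0)\rangle-|r(y)|^2\big)^{1/2}$$
is real and 1-Lipschitz on the annulus. Let $\mathcal Q$ be the convex hull of the points $m(y)=(r(y),t(y))$. It is compact and semialgebraic.

For two points $y,y'$ of the annulus, the definition of $t$ gives $\Delta(|m|^2)=R\,\Delta(|y|^2)+2\langle a,\Delta m\rangle$. Therefore
$$2\langle a-\sigma(y)-m(y),\Delta m\rangle=|\Delta m|^2-R|\Delta y|^2\le0 .$$
This says that the projection of $a-\sigma(y)$ onto $\mathcal Q$ is $m(y)$.

### B. The Orbit

Start from $z_{-1}=a$. The vector $\sigma(y_0)$ is normal to $\mathcal P$ at $(1,1,0)$, so $k_0=(1,1,0)$ and $\sigma_0=\sigma(y_0)$.

Suppose that $\sigma_n=\sigma(y)$ with $y=(1+\epsilon)e^{i\vartheta}$ and $0<\epsilon\le\frac14$. Then $r_n=m(y)$, and (18) gives $z_n=(c,c+d,0)$. The first coordinate of $z_n+\sigma_n$ is
$$c+Ry=e^{i\vartheta}(M+i\epsilon),\qquad M=R(1+\epsilon)+1-4\epsilon^2\in[2,2R+1].$$
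Put $\omega=\arctan(\epsilon/M)\in(0,\epsilon]$. The projection of $z_n+\sigma_n$ onto the larger set $\{|x_1|\le1\}$ is
$$(e^{i(\vartheta+\omega)},\,c+d,\,0).$$

We check that this point lies in $\mathcal P$, so that it equals $k_{n+1}$. By rotation we may take $\vartheta=0$. With $h=e^{i\omega}-c$, the condition to verify is $|d-h|\le1$. We have
$$3\epsilon^2\le\operatorname{Re}h\le4\epsilon^2,\qquad |\operatorname{Im}h|\le\epsilon,$$
and hence $|h|^2\le2\epsilon^2$. Since $c+y=2+\epsilon-4\epsilon^2+i\epsilon$ has real part at least 2, we also have $\operatorname{Re}d\ge\frac12$ and $|\operatorname{Im}d|\le\epsilon/2$. So $\langle d,h\rangle\ge\epsilon^2$, and
$$|d-h|^2=1-2\langle d,h\rangle+|h|^2\le1,$$
as required.

It follows that $\sigma_{n+1}=\sigma\big((1+\epsilon')e^{i(\vartheta+\omega)}\big)$, where $R(1+\epsilon')=|M+i\epsilon|-1$. From $M\le|M+i\epsilon|\le M+\epsilon^2$ we obtain
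$$\epsilon-4\epsilon^2/R\le\epsilon'\le\epsilon-3\epsilon^2/R. \tag{19}$$
As $R\ge2$, we have $0<\epsilon'\le\frac14$, and the induction continues.

The upper bound in (19) forces $\epsilon_n\to0$. The lower bound gives $\epsilon_{n+1}\ge\epsilon_n(1-2\epsilon_n)$, so $\sum\epsilon_n=\infty$; otherwise the infinite product would keep $\epsilon_n$ away from zero. The angles $\omega_n$ are therefore positive, tend to zero, and have infinite sum. Every point of the unit circle is thus a cluster point of the first coordinate of $k_n$. Since $z_n-k_n\to0$ by Theorem 1, the same holds for $z_n$. ■
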